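\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{sublemma}{}[lem]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{obs}{Observation}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\Q}[2]{\ensuremath{#1\textnormal{-QSAT-}(#2)}}
\newcommand{\Qk}[3]{\ensuremath{#1\textnormal{-QSAT}_{#2}\textnormal{-}(#3)}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\ow}{\triangleleft}
\DeclareMathOperator{\supp}{supp}

\title{Classifying quantified variants of generalized satisfiability with constants and bounded variable appearances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify quantified Boolean constraint satisfaction with constants when each universal variable appears at most $s$ times and each existential variable at most $t$ times. For every finite constraint language and all $s,t\ge1$, the problem with an unrestricted quantifier prefix is in P, NP-complete, or PSPACE-complete, and we give explicit criteria. The main case is $t=2$, which includes perfect matching and Feder's $\Delta$-matroid problems. Suppose that the language lies outside Schaefer's four tractable classes. For $s\ge2$ and $t=2$, the problem is in P if each relation is a variable-disjoint conjunction of disjunctions of parity equations, and is PSPACE-complete otherwise. For $s=1$ and $t=2$, a larger class of languages is solved by matroid intersection, three further classes lie in NP, and all remaining languages are PSPACE-complete. In each of the PSPACE-complete cases, $k+2$ quantifier blocks give hardness for level $k$ of the polynomial hierarchy, and $k$ blocks suffice if $t\ge3$. For $t=2$, we exhibit such a language whose problem with $k+2$ blocks is complete for level $k$.
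\end{abstract}

\section{Introduction}

Schaefer~\cite{schaefer} showed that satisfiability over a finite set $\Gamma$ of Boolean relations, with constants allowed, is NP-complete unless $\Gamma$ is Horn, dual Horn, bijunctive, or affine. The same four classes are tractable for quantified formulas, and every other language is PSPACE-complete~\cite{schaefer,cks}. With a bounded number of quantifier blocks, the hard languages are complete for the corresponding level of the polynomial hierarchy~\cite{hemaspaandra}.

For unquantified formulas, Dalmau and Ford~\cite{dalmauford} proved that Schaefer's theorem survives if each variable appears at most three times. Two appearances behave quite differently. Feder~\cite{feder} proved that a hard language stays hard unless all its relations are $\Delta$-matroids, an exception that contains perfect matching. Kazda, Kolmogorov, and Rol\'inek~\cite{kkr} extended the blossom algorithm to even $\Delta$-matroids and several other classes, although not to all $\Delta$-matroids.

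For quantified formulas, bounded appearances have been studied for particular languages. Haviv, Regev, and Ta-Shma~\cite{hrt} showed that $\forall\exists$ 3-SAT is $\Pi_2^P$-hard with two appearances of each universal variable and three of each existential variable. They also observed that lowering the first bound puts the problem in NP, and lowering the second puts it in co-NP. D\"ocker, Dorn, Linz, and Semple~\cite{ddls} refined the hardness results and found that Not-All-Equal 3-SAT has a different boundary: one appearance of each universal variable suffices for $\Pi_2^P$-completeness. With two appearances of each existential variable, they placed the monotone problem in co-NP, and in P when universal variables appear once. For clauses and an unrestricted prefix, Oijid~\cite{oijid} proved that two appearances of every variable give a polynomial-time problem and three give a PSPACE-complete one.

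In this paper, we determine the boundary for all finite Boolean languages with constants and an unrestricted prefix. As in~\cite{ddls}, there are separate bounds $s$ and $t$ for universal and existential variables. Schaefer's classes and the case $t=1$ are tractable. The table shows the remaining cases (Theorem~\ref{thm:main}); the classes in it are defined in Section~\ref{sec:prelim}.

\begin{center}\small
\begin{tabular}{c|l|l}
 & $t=2$ & $t\ge3$\\ \hline
$s=1$ & in P if $\Gamma\subseteq\mathcal M$; & NP-complete if $\Gamma$ is unate;\\
 & else NP-complete if $\Gamma$ lies in $\mathcal A$, $\mathcal E_0$, or $\mathcal E_1$; & else PSPACE-complete\\
 & else PSPACE-complete & \\ \hline
$s\ge2$ & in P if $\Gamma\subseteq\mathcal L$; else PSPACE-complete & PSPACE-complete
\end{tabular}
\end{center}

The right column is the easier one. It identifies unateness as the property that separates 3-SAT from Not-All-Equal 3-SAT. The left column solves the quantified version of Feder's classification problem, and does so without an algorithm for general $\Delta$-matroids. The reason is that universal quantification destroys the $\Delta$-matroid property except in a small, explicit family. For example, the 1-in-3 relation, which expresses perfect matching in cubic graphs, is PSPACE-complete already for $(s,t)=(1,2)$. On the other hand, $\mathcal L$ contains all clauses and all not-all-equal relations. Hence the co-NP bounds above improve to P, for every prefix. Our hardness results allow constants and use upper bounds on appearances, so they do not imply the versions in~\cite{ddls} with exact counts and no constants.

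Turning to bounded alternation, we show that each PSPACE-complete entry reaches level $k$ of the polynomial hierarchy with $k+2$ blocks, and with $k$ blocks if $t\ge3$. A loss of exactly two levels does occur (Theorem~\ref{thm:ph}). We do not determine the exact level of every language when $t=2$ and the number of blocks is fixed.

Section~\ref{sec:prelim} defines the problems and states the two theorems. Sections~\ref{sec:three} and~\ref{sec:two} prove hardness for $t\ge3$ and $t=2$, each beginning with the necessary enforcers. Section~\ref{sec:easy} gives the algorithms and completes the proofs.

\section{Preliminaries}\label{sec:prelim}

A \emph{relation} on a finite set $V$ of coordinates is a set $R\subseteq\{0,1\}^V$ of \emph{tuples}. Its complement is $\neg R$. We identify relations that differ only in the names or order of their coordinates. \emph{Pinning} a coordinate $x$ to $b$ keeps the tuples with $x=b$ and then deletes $x$. When $x$ is understood, the result is written $R_b$. \emph{Projecting out} $x$ gives $R_0\cup R_1$. A \emph{minor} is obtained by pinning and projecting, a \emph{twist} by negating some coordinates, and the \emph{dual} by negating all of them. The relation $R$ is \emph{unate in $x$} if one of $R_0,R_1$ contains the other, and \emph{unate} if this holds for every $x$.

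A relation is \emph{affine} if it is the solution set of a linear system over $\mathrm{GF}(2)$. It is \emph{Horn}, \emph{dual Horn}, or \emph{bijunctive} if it is a conjunction of clauses with at most one unnegated literal, at most one negated literal, or at most two literals, respectively. A \emph{language} is a finite set of non-empty relations. It is \emph{Schaefer} if one of these four properties is shared by all its relations. A non-empty relation $R$ is a \emph{$\Delta$-matroid} if, whenever $a,b\in R$ differ at $x$, they differ at some $y$, possibly $y=x$, such that negating $a$ on $\{x,y\}$ gives a tuple of $R$.

A \emph{complex} is a non-empty family of sets that is closed under taking subsets. We identify sets with their characteristic vectors, so a complex is a relation. A matroid is identified with its complex of independent sets.

For a fixed language $\Gamma$ and fixed positive integers $s$ and $t$, we study the following problem.

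\medskip
\noindent $\Q{\Gamma}{s,t}$\\
{\bf Input.} A sentence $Q_1x_1\cdots Q_nx_n\bigwedge_{j=1}^m C_j$ with $Q_i\in\{\forall,\exists\}$. Each \emph{constraint} $C_j$ is a relation of $\Gamma$ applied to variables and constants $0,1$. Counting with multiplicity, each universal variable appears at most $s$ times and each existential variable at most $t$ times.\\
{\bf Question.} Is the sentence true?

\medskip
\noindent{\bf The polynomial hierarchy.} Let $\Qk{\Gamma}{k}{s,t}$ be the restriction to prefixes with at most $k$ blocks of equal quantifiers, the innermost being existential. Let $\Lambda_k$ be $\Sigma_k^P$ for odd $k$ and $\Pi_k^P$ for even $k$. Then $\Q{\Gamma}{s,t}$ is in PSPACE and $\Qk{\Gamma}{k}{s,t}$ is in $\Lambda_k$. For arbitrary CNF formulas, the two corresponding problems are complete for these classes~\cite{stockmeyer,wrathall}.

\medskip
\noindent{\bf Five classes of relations.} A \emph{code} is a relation in which no two tuples differ in exactly one coordinate. An example is $E_r$, the set of $r$-tuples with exactly one $1$. A \emph{decomposition} of $R$ consists of a partition of its coordinates into \emph{parts} $X_1,\dots,X_m$, a non-empty code $A_i$ on each $X_i$, and a complex $K$ on $\{1,\dots,m\}$ such that
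\[
a\in R\quad\Longleftrightarrow\quad\{i: a|_{X_i}\in A_i\}\in K.
\]
A \emph{linear clause} is the negation of a system of linear equations over $\mathrm{GF}(2)$ or, equivalently, a disjunction of such equations.
\begin{itemize}[noitemsep]
\item $\mathcal L$ consists of the non-empty conjunctions of linear clauses on pairwise disjoint sets of coordinates.
\item $\mathcal A$ consists of the relations that have a decomposition with affine codes.
\item $\mathcal M$ consists of the relations that have a decomposition with affine codes in which $K$ is a matroid.
\item $\mathcal E_1$ consists of the relations that have a decomposition in which each code is a single tuple or some $E_r$.
\item $\mathcal E_0$ consists of the duals of the relations in $\mathcal E_1$.
\end{itemize}
Membership in each class can be decided by a finite search.

\begin{thm}\label{thm:main}
Let $\Gamma$ be a language and let $s,t\ge1$. If $t=1$ or $\Gamma$ is Schaefer, then $\Q{\Gamma}{s,t}$ is in {\rm P}. Otherwise, the following hold.
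\begin{enumerate}[label=\rm(\roman*),noitemsep]
\item For $s\ge2$ and $t\ge3$, the problem is {\rm PSPACE}-complete.
\item For $s=1$ and $t\ge3$, it is {\rm NP}-complete if every relation of $\Gamma$ is unate, and {\rm PSPACE}-complete otherwise.
\item For $s\ge2$ and $t=2$, it is in {\rm P} if $\Gamma\subseteq\mathcal L$, and {\rm PSPACE}-complete otherwise.
\item For $s=1$ and $t=2$, it is in {\rm P} if $\Gamma\subseteq\mathcal M$. It is {\rm NP}-complete if $\Gamma\not\subseteq\mathcal M$ and $\Gamma$ is contained in one of $\mathcal A$, $\mathcal E_0$, $\mathcal E_1$. It is {\rm PSPACE}-complete otherwise.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:ph}
Let $k\ge1$, and let $(\Gamma,s,t)$ be a case for which Theorem~\ref{thm:main} asserts {\rm PSPACE}-completeness.
\begin{enumerate}[label=\rm(\roman*),noitemsep]
\item $\Qk{\Gamma}{k+2}{s,t}$ is $\Lambda_k$-hard.
\item If $t\ge3$, or if $s\ge2$ and some relation of $\Gamma$ is not a $\Delta$-matroid, then $\Qk{\Gamma}{k}{s,t}$ is $\Lambda_k$-complete.
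\end{enumerate}
Moreover, let $\Gamma_0$ consist of the complement of $\{0000,1100,0011\}$. For all $s,k\ge1$, the problem $\Q{\Gamma_0}{s,2}$ is {\rm PSPACE}-complete and $\Qk{\Gamma_0}{k+2}{s,2}$ is $\Lambda_k$-complete.
\end{thm}

\noindent{\bf Obstructions.} A partial assignment $\alpha$, with domain $\supp\alpha$, is \emph{forbidden} by $R$ if no tuple of $R$ extends it. An \emph{obstruction} is a minimal forbidden assignment. Obstructions are the negations of prime implicates. We use the standard fact that a relation is Horn, dual Horn, or bijunctive exactly when all its prime implicates are. Let $D(\alpha,\beta)$ be the set of coordinates at which $\alpha$ and $\beta$ are both defined and differ. Two obstructions form a \emph{resolvable pair} if $|D(\alpha,\beta)|=1$.

\begin{obs}\label{ob:basic}
Let $R$ be a relation.
\begin{enumerate}[label=\rm(\roman*),noitemsep]
\item The obstructions of the projection of $R$ onto $W$ are the obstructions of $R$ whose support lies in $W$.
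\item If $\alpha$ is an obstruction and $x\in\supp\alpha$, then some tuple of $R$ disagrees with $\alpha$ only at $x$. Thus, for distinct $x,y\in\supp\alpha$, some minor on $\{x,y\}$ omits $(\alpha(x),\alpha(y))$ and contains both adjacent tuples.
\item For a coordinate $x$, we have $R_1\subseteq R_0$ if and only if no obstruction assigns $0$ to $x$, and dually. Thus $R$ is not unate in $x$ if and only if two obstructions differ at $x$.
\end{enumerate}
\end{obs}

\noindent{\bf Enforcers.} An \emph{$(s,t)$-enforcer} for $R$ over $\Gamma$ is a quantified conjunction of constraints that defines $R$ and has the following properties. Its prefix has the form $\exists^*\forall^*\exists^*$, each free variable appears at most once, and the bound variables respect the bounds $s$ and $t$. An enforcer is \emph{existential} if it has no universal variables. Let $\cl\Gamma$ be the set of relations that have an existential enforcer with $t=2$. This set is closed under minors.

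Replacing a constraint by an enforcer with fresh bound variables adds no appearance of an old variable. The new quantifiers can be put at the end of the prefix, and those of different copies merge into a single suffix $\exists^*\forall^*\exists^*$. This gives the next observation, which we use without further mention.

\begin{obs}
If $\Gamma'\subseteq\cl\Gamma$, then $\cl{\Gamma'}\subseteq\cl\Gamma$. If $t\ge2$ and every relation in $\Gamma'$ has an $(s,t)$-enforcer over $\Gamma$, then so does every relation in $\cl{\Gamma'}$.
\end{obs}

\section{Hardness of $\Q{\Gamma}{s,t}$ for $t\ge3$}\label{sec:three}

Throughout Sections~\ref{sec:three} and~\ref{sec:two}, the language $\Gamma$ is not Schaefer.

\subsection{Enforcers for clauses, forks, and splitters}

The first lemma uses familiar pinning and projection arguments; compare~\cite{cks,dgjr}. We need a simple fact about affine relations.

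\begin{obs}\label{ob:affine}
If $R$ is not affine but $R_0$, $R_1$, and $R_0\cup R_1$ are affine, then one of $R_0,R_1$ is a non-empty proper subset of the other.
\end{obs}

Indeed, $R$ would be affine if $R_0$ or $R_1$ were empty, or if they were translates of each other. If neither contained the other, each would have at most half the tuples of their union. They would then be complementary hyperplanes of the union, and hence translates.

Let $\sigma$ be a partial assignment with support $W$, and let $Z$ be a set of coordinates of $R$ disjoint from $W$. For $z\in\{0,1\}^Z$ and $P\subseteq W$, define
\[
R[\sigma,Z](z,P)\quad\Longleftrightarrow\quad z\cup\sigma|_P\text{ is not forbidden by }R.
\]
We write $R[\sigma]$ if $Z=\emptyset$. This is a complex whenever $R$ is non-empty.

\begin{lem}\label{lem:clauses}
Every non-empty clause is in $\cl\Gamma$. If $R\in\cl\Gamma$, then $R[\sigma,Z]\in\cl\Gamma$.
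\end{lem}

\begin{proof}
Choose a non-affine relation $N\in\cl\Gamma$ of minimum arity, and a coordinate $x$. By Observation~\ref{ob:affine} and symmetry, $\emptyset\ne N_0\subsetneq N_1$. Choose $a\in N_0$ and $b\in N_1-N_0$ at minimum Hamming distance, and pin the coordinates on which they agree. Only the tuples $0a,1a,1b$ survive. Projecting onto $x$ and one other coordinate gives a 2-clause.

Some relation of $\Gamma$ has an obstruction with two zeros. By Observation~\ref{ob:basic}(ii), $\cl\Gamma$ contains $x\vee y$ or $x\ne y$. Dually, it contains $\bar x\vee\bar y$ or $x\ne y$. With $x\ne y$ we can twist the 2-clause found above in every way. Otherwise we use $x\vee\bar y\equiv\exists z\,(x\vee z)\wedge(\bar z\vee\bar y)$. So all 2-clauses are in $\cl\Gamma$.

To define $R[\sigma,Z]$, add to $R$ the 2-clause $p_v\to(v=\sigma(v))$ for each $v\in W$, and existentially quantify the coordinates of $R$ outside $Z$.

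Finally, some $R\in\Gamma$ has an obstruction $\alpha$ of size $r\ge3$. Then $R[\alpha]$ is $\bar p_1\vee\dots\vee\bar p_r$, and pinning gives a 3-clause. The identity $C\vee C'\equiv\exists e\,(C\vee e)\wedge(\bar e\vee C')$ lets us change signs using 2-clauses and lengthen clauses using 3-clauses. Unit clauses arise by pinning.
\end{proof}

Our reductions need two more relations, the \emph{fork} and the \emph{splitter}:
\[
F(x,y,z)=(\bar x\vee\bar y)\wedge(\bar x\vee\bar z),\qquad S(x,y,z)=(x\vee\bar y)\wedge(\bar x\vee\bar z).
\]
Any twist of $F$ yields any other by attaching a 2-clause to each coordinate. Call a CNF formula \emph{unate} if no variable appears in it with both signs.

\begin{lem}\label{lem:fork}
\begin{enumerate}[label=\rm(\roman*),noitemsep]
\item A complex that is not a matroid has $F$ as a minor.
\item Every unate CNF formula has an existential enforcer over $\Gamma\cup\{F\}$ with $t=2$, and one can be found in polynomial time.
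\end{enumerate}
\end{lem}

\begin{proof}
(i) A complex that is not a matroid has members $I,J$ with $I-J=\{x\}$ and $J-I=\{y,z\}$, where $y\ne z$, such that neither $I\cup\{y\}$ nor $I\cup\{z\}$ is a member~\cite[Theorem~39.1]{schrijver}. Pin $I\cap J$ to $1$ and the elements outside $I\cup J$ to $0$.

(ii) While a literal $\ell$ of a free variable appears more than once, replace two of its appearances by new existential variables $p$ and $q$, and add the twisted fork $(\ell\vee\bar p)\wedge(\ell\vee\bar q)$. The fork counts as one appearance of $\ell$. The formula stays monotone in each appearance of $\ell$, so each step preserves the relation defined. Finish with Lemma~\ref{lem:clauses}.
\end{proof}

The first part of the next lemma is a version of Feder's fanout construction~\cite{feder}. The matroid argument in the second part is that of Bouchet's circuit axiom for multimatroids~\cite{bouchet}.

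\begin{lem}\label{lem:resolvable}
Let $R$ be a non-empty relation.
\begin{enumerate}[label=\rm(\roman*),noitemsep]
\item If $R$ is not a $\Delta$-matroid, then $F\in\cl{\Gamma\cup\{R\}}$.
\item If $R$ has a resolvable pair, then $F,S\in\cl{\Gamma\cup\{R\}}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $a,b,x$ violate the exchange condition, and let $\sigma$ be $a$ with $x$ negated. Then $\sigma\notin R$, so $\sigma$ extends an obstruction $\alpha$. The tuple $b$ disagrees with $\alpha$ at some $y$. Here $y\ne x$ and $a(y)\ne b(y)$. Let $V$ be the set of coordinates. The complex $R[\sigma]$ contains $V-\{x\}$. If it were a matroid, $\supp\alpha$ would be its only circuit, and so it would contain $V-\{y\}$. Then $\sigma$ with $y$ negated would lie in $R$, contrary to the choice of $a,b,x$. Apply Lemma~\ref{lem:fork}(i).

(ii) Let $D(\alpha,\beta)=\{x\}$ with $\alpha(x)=0$. Put $I=\supp\alpha-\{x\}$ and $J=\supp\beta-\{x\}$. Let $\sigma$ be the assignment on $W=I\cup J$ that agrees with both $\alpha$ and $\beta$. The complexes $L_b=R[\sigma\cup\{x\mapsto b\}]$, for $b\in\{0,1\}$, have the same restriction to $W$. Let $P$ be a maximal member of this restriction.

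If both complexes were matroids, the circuits $I\cup\{x\}$ of $L_0$ and $J\cup\{x\}$ of $L_1$ would show that $W$, and hence $P$, spans $x$ in both. But $\sigma|_P$ extends to a tuple of $R$, so $P\cup\{x\}$ belongs to $L_0$ or $L_1$. Thus one of them is not a matroid, and we obtain $F$. Now
\[
S(x,y,z)\equiv\exists P\;R[\sigma,\{x\}](x,P)\wedge\bigwedge_{v\in I}(\bar y\vee p_v)\wedge\bigwedge_{v\in J}(\bar z\vee p_v).
\]
Indeed, $(y,z)=(1,0)$ allows exactly $x=1$, and $(0,1)$ allows exactly $x=0$. Hence $(0,0)$ allows both values and $(1,1)$ allows neither. The added clauses form a unate formula, so Lemma~\ref{lem:fork}(ii) applies.
\end{proof}

\subsection{Hardness from forks and splitters}

\begin{proposition}\label{prop:hard}
Let $t\ge2$, and suppose that $F$ has an $(s,t)$-enforcer over $\Gamma$. Then $\Q{\Gamma}{s,t}$ is {\rm NP}-hard. Suppose also that $s\ge2$ or that $S$ has an $(s,t)$-enforcer. Then the problem is {\rm PSPACE}-hard and $\Qk{\Gamma}{k+2}{s,t}$ is $\Lambda_k$-hard. If, in addition, these enforcers are existential, then $\Qk{\Gamma}{k}{s,t}$ is $\Lambda_k$-hard.
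\end{proposition}

\begin{proof}
Consider a quantified CNF formula with matrix $\psi$ whose innermost block is existential. Obtain $\psi'$ by replacing the literals $x$ and $\bar x$ with new unnegated variables $x^+$ and $x^-$, for every variable $x$. Since $\psi'$ is monotone, $\psi$ is equivalent to
\[
\psi'\wedge\bigwedge_x S(x,x^+,x^-)
\]
with all new variables existentially quantified. Replace $\psi'$ using Lemma~\ref{lem:fork}(ii). If $x$ is existential or $s\ge2$, write $S(x,x^+,x^-)$ as two clauses. Then replace all clauses, forks, and remaining splitters by enforcers. The result is an equivalent instance of $\Q{\Gamma}{s,t}$. It has at most two additional blocks, and none if the enforcers are existential. An input without universal variables needs no enforcer for $S$, which gives the first assertion.
\end{proof}

\begin{proposition}\label{prop:three}
The fork has an existential enforcer with $t=3$. If some $R\in\Gamma$ is not unate, then so does the splitter.
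\end{proposition}

\begin{proof}
We have $F(x,y,z)\equiv\exists w\,(\bar x\vee w)\wedge(\bar w\vee\bar y)\wedge(\bar w\vee\bar z)$. Suppose that $R$ has obstructions with $\alpha(x)=0$ and $\beta(x)=1$. Conjoin $R$ with the two unate formulas
\[
\bigwedge_{v\in\supp\alpha-\{x\}}\bigl(y\to(v=\alpha(v))\bigr)\quad\text{and}\quad\bigwedge_{v\in\supp\beta-\{x\}}\bigl(z\to(v=\beta(v))\bigr),
\]
and existentially quantify all coordinates of $R$ except $x$. As in Lemma~\ref{lem:resolvable}(ii), this defines $S(x,y,z)$. After each unate formula is replaced by its enforcer, every $v$ appears at most three times.
\end{proof}

\section{Hardness of $\Q{\Gamma}{s,2}$}\label{sec:two}

Call $\Gamma$ \emph{tame} if no relation obtained from a member of $\cl\Gamma$ by universally quantifying zero or more coordinates has a resolvable pair. Every relation obtained in this way has a $(1,2)$-enforcer. Lemma~\ref{lem:resolvable}(ii) therefore gives the following.

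\begin{obs}\label{ob:wild}
If $\Gamma$ is not tame, then $F$ and $S$ have $(1,2)$-enforcers.
\end{obs}

It remains to determine the structure of tame languages.

\subsection{An enforcer with universal variables}

For partial assignments $\alpha$ and $\beta$, let $\alpha\ow\beta$ be $\alpha$ negated on $D(\alpha,\beta)$. It has the support of $\alpha$, and takes its values from $\beta$ wherever possible.

\begin{lem}\label{lem:overwrite}
Let $\Gamma$ be tame. If $\alpha$ and $\beta$ are obstructions of $R\in\cl\Gamma$, then so is $\alpha\ow\beta$.
\end{lem}

\begin{proof}
We use induction on $d=|D(\alpha,\beta)|$. The case $d=0$ is trivial, and $d=1$ does not occur. Let $d\ge2$.

\begin{sublemma}\label{sub:forbidden}
For all obstructions $\alpha,\beta$ with $|D(\alpha,\beta)|=d$, the assignment $\alpha\ow\beta$ is forbidden.
\end{sublemma}

\begin{proof}
Suppose not, and put $D=D(\alpha,\beta)$. No obstruction $\gamma$ has $\emptyset\ne D(\alpha,\gamma)\subsetneq D$. Otherwise, two applications of the induction hypothesis would show that $(\alpha\ow\gamma)\ow\beta=\alpha\ow\beta$ is an obstruction. Nor does any obstruction $\gamma$ have $\emptyset\ne D(\beta,\gamma)\subsetneq D$, since $\beta\ow\gamma$ would be an obstruction of the kind just excluded.

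Let $I=\supp\alpha-D$ and $J=\supp\beta-D$. Let $\sigma$ be the assignment on $I\cup J$ that agrees with $\alpha$ and $\beta$. Write $a=\alpha|_D$ and $\bar a=\beta|_D$, and put $H=R[\sigma,D]$.

Suppose that $z\cup\sigma|_P$ extends an obstruction $\gamma$, where $z\in\{0,1\}^D$. Then $D(\alpha,\gamma)$ and $D(\beta,\gamma)$ partition $D\cap\supp\gamma$, and each is $\emptyset$ or $D$. So $\gamma$ avoids $D$ or $z\in\{a,\bar a\}$. Neither $\sigma|_I$ nor $\sigma|_J$ is forbidden, and by assumption neither is $\bar a\cup\sigma|_I$. Hence:
\begin{enumerate}[label=(\Roman*),noitemsep]
\item $H(z,I)$ fails exactly for $z=a$;
\item $H(z,J)$ fails for $z=\bar a$, possibly for $z=a$, and for no other $z$.
\end{enumerate}

Choose distinct $e,x\in D$. Take two copies $H(z,P)$ and $H(z',P')$ on disjoint variables, identify $z_e$ with $z'_e$, and quantify this variable existentially. The result is in $\cl\Gamma$. Now universally quantify all remaining variables of $z$ and $z'$ except $z_x$, and call the resulting relation $H'(z_x,P,P')$.

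First let $(P,P')=(I,J)$. If $z_x=a(x)$, the universal variables can make $z$ agree with $a$, and $z'$ with $\bar a$, outside $e$. This excludes both values of $z_e$. If $z_x\ne a(x)$, the first copy excludes no value of $z_e$. The second excludes at most one, because $a$ and $\bar a$ also differ outside $e$. So $H'(z_x,I,J)$ holds exactly when $z_x\ne a(x)$.

Next let $(P,P')=(J,I)$. If $z_x\ne a(x)$, the universal variables can make $z$ agree with $\bar a$, and $z'$ with $a$, outside $e$. Again both values are excluded. If $z_x=a(x)$, then $z_e=\bar a(e)$ satisfies both copies. So $H'(z_x,J,I)$ holds exactly when $z_x=a(x)$.

Thus $H'$ is not unate in $z_x$. It is unate in every other coordinate, being closed under shrinking $P$ and $P'$. By Observation~\ref{ob:basic}(iii), $H'$ has a resolvable pair. This contradicts tameness.
\end{proof}

By~\ref{sub:forbidden}, $\alpha\ow\beta$ extends an obstruction $\gamma$. Since $D(\gamma,\alpha)\subseteq D(\alpha,\beta)$, either~\ref{sub:forbidden} or the induction hypothesis shows that $\gamma\ow\alpha$ is forbidden. This is the restriction of $\alpha$ to $\supp\gamma$. Hence $\supp\gamma=\supp\alpha$, and so $\gamma=\alpha\ow\beta$.
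\end{proof}

\begin{lem}\label{lem:decomp}
If $\Gamma$ is tame, then each $R\in\Gamma$ has a decomposition such that its complex and the complements of its codes belong to $\cl\Gamma$.
\end{lem}

\begin{proof}
Put two coordinates in the same part if they lie in the supports of the same obstructions. For a part $X$, let $A_X$ be the set of restrictions to $X$ of the obstructions whose support contains $X$. If there are none, let $A_X$ be any single tuple; its complement is a clause.

Let $\alpha$ be an obstruction, let $X\subseteq\supp\alpha$ be a part, and let $a\in A_X$. We claim that replacing $\alpha|_X$ by $a$ gives an obstruction. By Lemma~\ref{lem:overwrite}, there is an obstruction $\alpha'$ with support $\supp\alpha$ and $\alpha'|_X=a$. Choose it as close to $\alpha$ as possible, and suppose that the two differ at $y\notin X$. The support of some obstruction $\gamma$ contains exactly one of $X$ and $\{y\}$. If it contains $y$, consider $\alpha'\ow(\gamma\ow\alpha)$. If it contains $X$, consider $\alpha\ow(\gamma\ow\alpha')$. In either case we get an obstruction with support $\supp\alpha$ that equals $a$ on $X$, agrees with $\alpha$ at $y$, and takes each value from $\alpha$ or $\alpha'$. It is closer to $\alpha$ than $\alpha'$ is, which proves the claim.

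Consequently, if the support of an obstruction is the union of certain parts, then every choice of one tuple from each corresponding $A_X$ is an obstruction. It follows from minimality that each $A_X$ is a code and that no support properly contains another. Let $K$ consist of the sets of parts whose union contains no support. Then $K$ and the codes $A_X$ form a decomposition of $R$.

If $X\subseteq\supp\alpha$, project $R$ onto $\supp\alpha$ and pin the coordinates outside $X$ according to $\alpha$. This gives $\neg A_X$. Finally, let $\sigma$ consist of one tuple from each code. Then $P\in R[\sigma]$ if and only if $P$ contains no support. Pinning all but one coordinate in each part to $1$ turns $R[\sigma]$ into $K$.
\end{proof}

\subsection{The codes of a tame language}

For relations $A$ and $B$ on disjoint coordinates, each with one distinguished coordinate, define
\[
(A*B)(x,y)\equiv\exists e\;A(x,e)\wedge B(1-e,y),
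\]
where $x$ and $y$ are tuples of variables. Suppose that $A$ and $B$ are codes. Then so is $A*B$, because each of $x$ and $y$ determines $e$. Moreover, each of $\neg A(x,e)$ and $\neg B(e,y)$ excludes at most one value of $e$. Therefore
\begin{equation}\label{eq:star}
\neg(A*B)(x,y)\equiv\exists e\;\neg A(x,e)\wedge\neg B(e,y).
\end{equation}
Let $\mathcal D$ be the set of all minors of codes whose complement is in $\cl\Gamma$. By~\eqref{eq:star}, and since $*$ commutes with pinning and projecting the other coordinates, $\mathcal D$ is closed under minors and under $*$. Put
\[
G_0=\{000,001,110\},\quad G_1=\{000,010,100,101\},\quad G_2=G_1\cup\{011\}.
\]

\begin{lem}\label{lem:G}
If $\Gamma$ is tame, then $\mathcal D$ contains no twist of $G_0$, $G_1$, or $G_2$.
\end{lem}

\begin{proof}
The complement of a member of $\mathcal D$ arises from a member of $\cl\Gamma$ by pinning and universal quantification, so it has no resolvable pair. But on coordinates $x,y,z$, both $\neg G_1$ and $\neg G_2$ have the resolvable pair $(x=1,y=0)$, $(x=0,z=0)$. Applying $*$ to the first coordinates of two copies of $G_0$ gives $\{1000,1001,0010,0110\}$. Projecting out the third coordinate leaves $G_1$. The same arguments apply to twists, where the two copies of $G_0$ are twisted alike.
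\end{proof}

\begin{lem}\label{lem:codes}
Let $\Gamma$ be tame, and suppose that $\mathcal D$ contains a non-affine code. After replacing all relations by their duals if necessary, every non-empty code in $\mathcal D$ is a Cartesian product of single tuples and codes $E_r$.
\end{lem}

\begin{proof}
We first find $E_3$ in $\mathcal D$, and then use it to restrict the other members.

\begin{sublemma}\label{sub:e3}
$\mathcal D$ contains a twist of $E_3$.
\end{sublemma}

\begin{proof}
Let $A\in\mathcal D$ be a non-affine code of minimum arity, and let $x$ be a coordinate. The relations $A_0$ and $A_1$ are disjoint affine codes. By Observation~\ref{ob:affine}, their union is not affine, so it is not a code. Hence two tuples of $A$ differ exactly at $x$ and one other coordinate $y$.

For an assignment $c$ to the coordinates other than $x,y$, let $n(c)\le2$ be the number of tuples of $A$ that extend $c$. We have just seen that $n$ takes the value $2$. If it never took the value $1$, then $A$ would be invariant under negating both $x$ and $y$. In that case $A_1$ would be a translate of $A_0$, and $A$ would be affine. So we can choose $c,c'$ at minimum distance with $n(c)=2$ and $n(c')=1$. Pinning the coordinates on which they agree leaves a code with exactly three tuples.

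Each non-constant coordinate of this code distinguishes one tuple from the other two. If every tuple is distinguished by some coordinate, then a projection is a twist of $E_3$. Otherwise, one tuple is never distinguished. Since we have a code, each of the other two is then distinguished at least twice. So a projection is a twist of $G_0$, contrary to Lemma~\ref{lem:G}.
\end{proof}

\begin{sublemma}\label{sub:twist}
Every twist of $E_3$ in $\mathcal D$ is $E_3$ or its dual.
\end{sublemma}

\begin{proof}
Otherwise, apply $*$ to a negated coordinate of one copy and an unnegated coordinate of another. The result is a twist of
\[
\exists e\;E_3(x,y,e)\wedge E_3(e,x',y')=\{0000,1010,1001,0110,0101\}.
\]
Projecting out $y'$ gives a twist of $G_2$, a contradiction.
\end{proof}

By~\ref{sub:e3}, \ref{sub:twist}, and duality, we may assume that $E_3\in\mathcal D$.

\begin{sublemma}\label{sub:binary}
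$\mathcal D$ contains neither binary equality nor a 2-clause with an unnegated literal.
\end{sublemma}

\begin{proof}
If $B$ is equality, then $E_3*B$ is $E_3$ with one coordinate negated, contrary to~\ref{sub:twist}. If $B$ is a 2-clause whose distinguished coordinate is unnegated, then $E_3*B$ is a twist of $G_2$.
\end{proof}

Now let $A\in\mathcal D$ be any non-empty code. Constant coordinates split off as a single tuple, so assume there are none. Then every obstruction of $A$ has size at least two. By Observation~\ref{ob:basic}(ii) and~\ref{sub:binary}, no obstruction takes both values. Call the support of an obstruction a \emph{$0$-set} or a \emph{$1$-set}, according to its value.

Let $X$ be a $0$-set. We show that the projection of $A$ onto $X$ is $E_{|X|}$. It omits the zero vector and contains all unit vectors. If it has another tuple, choose one whose set $Y$ of ones is minimal, and pin $X-Y$ to $0$. This leaves the unit vectors and the all-one vector on $Y$. For $|Y|=2$, it is the clause $x\vee y$. For $|Y|\ge3$, pinning one coordinate to $1$ and projecting onto two others gives equality. Both contradict~\ref{sub:binary}.

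Next, every $1$-set $N$ that meets $X$ lies in $X$. If $|N\cap X|\ge2$, this follows from the previous paragraph and the minimality of $N$. Suppose that $N\cap X=\{x\}$, and choose $y\in N-X$. There are $a,b\in A$ whose only zeros in $N$ are at $y$ and at $x$, respectively. Let $x'$ be the position of the unique $1$ of $b$ in $X$. Pin $N-\{x,y\}$ to $1$, pin $X-\{x,x'\}$ to $0$, and project onto $(x',y)$. The tuples $a$ and $b$ yield $00$ and $11$. The tuple $01$ is absent, since $x'=0$ forces $x=1$. This contradicts~\ref{sub:binary}.

Any two elements of a $0$-set form a $1$-set, so two $0$-sets that meet are equal. Moreover, every coordinate $x$ lies in a $0$-set: changing $x$ from $1$ to $0$ in a tuple of the code $A$ produces an extension of an obstruction that assigns $0$ to $x$. Thus the $0$-sets partition the coordinates, and $A$ is contained in the product of the corresponding codes $E_{|X|}$. No tuple of this product extends an obstruction, so the product equals $A$.
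\end{proof}

\subsection{Hardness outside the five classes}

\begin{proposition}\label{prop:two}
\begin{enumerate}[label=\rm(\roman*),noitemsep]
\item If $\Gamma$ is contained in none of $\mathcal A$, $\mathcal E_0$, $\mathcal E_1$, then $F$ and $S$ have $(1,2)$-enforcers.
\item If $\Gamma\not\subseteq\mathcal M$, then $F$ has a $(1,2)$-enforcer.
\item If $\Gamma\not\subseteq\mathcal L$, then $F$ has a $(2,2)$-enforcer.
\end{enumerate}
\end{proposition}

\begin{proof}
By Observation~\ref{ob:wild}, we may assume that $\Gamma$ is tame. Fix the decompositions given by Lemma~\ref{lem:decomp}. Their codes lie in $\mathcal D$.

First, suppose that one of these codes is not affine. The proposition is invariant under duality, so by Lemma~\ref{lem:codes} we may assume that all the codes are products of single tuples and codes $E_r$. Split each part into its factors. Let a set of factors belong to the new complex if the parts that it contains entirely form a member of the old complex. This shows that $\Gamma\subseteq\mathcal E_1$, so (i) is vacuous.

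The non-affine code has a factor $E_r$ with $r\ge3$. Pinning its complement gives $\neg E_3\in\cl\Gamma$. Since $E_3*E_3=E_4$, also $\neg E_4\in\cl\Gamma$ by~\eqref{eq:star}. Consider
\[
\forall u\,\exists e\;\neg E_4(y,z,u,e)\wedge(\bar x\vee\bar e).
\]
For $x=0$ this holds, as $E_4$ is a code. For $x=1$ it says that $y+z+u\ne1$ for both values of $u$, that is, $y=z=1$. So it defines a twist of $F$, and (ii) and (iii) follow.

Second, suppose that all the codes are affine. Then $\Gamma\subseteq\mathcal A$, and (i) is again vacuous. If one of the complexes is not a matroid, then $F\in\cl\Gamma$ by Lemma~\ref{lem:fork}(i). Otherwise $\Gamma\subseteq\mathcal M$, and only (iii) remains.

Suppose that one of the matroids has the uniform matroid $U_{1,3}$ as a matroid minor. Deleting elements and contracting an independent set are pinnings, so the relation $U_{1,3}(x,a,b)$, which says that $x+a+b\le1$, is in $\cl\Gamma$. Then
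\[
F(x,y,z)\equiv\forall u\,\exists a\,\exists b\;U_{1,3}(x,a,b)\wedge(\bar u\vee\bar y\vee a)\wedge(u\vee\bar z\vee b).
\]
Indeed, if $x=0$, take $a=u$ and $b=\bar u$. If $x=1$, then $a=b=0$, and the two values of $u$ force $y=z=0$. This gives a $(2,2)$-enforcer.

Finally, let $K$ be a matroid with no $U_{1,3}$ minor. Its matroid dual has no $U_{2,3}$ minor, hence no circuit with three or more elements, and so is a direct sum of matroids of rank at most one. Therefore the circuits of $K$ are pairwise disjoint. The corresponding relation is
\[
\bigwedge_{N\text{ a circuit of }K}\neg\bigwedge_{i\in N}\bigl(x|_{X_i}\in A_i\bigr),
\]
which lies in $\mathcal L$. So $\Gamma\subseteq\mathcal L$ if none of the matroids has a $U_{1,3}$ minor.
\end{proof}

\begin{cor}
$\Q{\{E_3\}}{1,2}$ is {\rm PSPACE}-complete.
\end{cor}

\begin{proof}
The language $\{E_3\}$ is not Schaefer. Its relation has the obstructions $\alpha=(x=y=1)$ and $\beta=(x=y=z=0)$, but $\alpha\ow\beta$ is not forbidden. By Lemma~\ref{lem:overwrite}, the language is not tame. Apply Observation~\ref{ob:wild} and Proposition~\ref{prop:hard}.
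\end{proof}

\section{Restrictions that lower the complexity of $\Q{\Gamma}{s,t}$}\label{sec:easy}

\subsection{Unrestricted prefixes}

Our algorithms repeatedly eliminate the innermost variable. The first one combines Davis--Putnam elimination~\cite{dp} with the resolution rule for linear clauses~\cite{is}.

\begin{proposition}\label{prop:linear}
The truth of a quantified conjunction of linear clauses can be decided in polynomial time if each existential variable occurs in at most two clauses. In particular, $\Q{\Gamma}{s,2}$ is in {\rm P} for all $s$ if $\Gamma\subseteq\mathcal L$.
\end{proposition}

\begin{proof}
Write the matrix as $\bigwedge_j\neg T_j$, where each $T_j$ is a linear system. A variable \emph{occurs} in $T_j$ if it has a non-zero coefficient there. Let $x$ be the innermost variable. If it occurs nowhere, drop it. Otherwise proceed as follows.
\begin{enumerate}
\item If $x$ is universal, replace each $T_j$ by a system for $\exists x\,T_j$, found by Gaussian elimination.
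\item If $x$ is existential and occurs in one system, delete that clause. Some value of $x$ always violates the system.
\item If $x$ is existential and occurs in two systems, write them as $(x=f)\wedge T'$ and $(x=g)\wedge T''$, where $x$ does not occur in $f,g,T',T''$. Both values of $x$ are excluded exactly when $T'\wedge T''\wedge(f+g=1)$ holds. Replace the two systems by this one.
\end{enumerate}
No step increases the number of equations, or the number of systems in which a variable occurs. At the end, evaluate the variable-free formula.
\end{proof}

\begin{proposition}\label{prop:np}
If $\Gamma$ is contained in one of $\mathcal A$, $\mathcal E_0$, $\mathcal E_1$, then $\Q{\Gamma}{1,2}$ is in {\rm NP}. If $\Gamma\subseteq\mathcal M$, it is in {\rm P}.
\end{proposition}

\begin{proof}
By duality, we may ignore $\mathcal E_0$. For $\mathcal A$, a \emph{test} is a linear system over $\mathrm{GF}(2)$. For $\mathcal E_1$, a test is an integer equation $x=0$ or $\sum_{x\in X}x=1$, where $X$ is a set of variables. In both cases, the truth constants are also tests. Tests have the following property.
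\begin{enumerate}[label=(P)]
\item If $x$ occurs in a test, then, for any values of the other variables, the test holds for at most one value of $x$.
\end{enumerate}
We keep the matrix in the form $\Psi(T_1,\dots,T_m)$. Here the $T_i$ are tests, and $\Psi$ is a non-increasing Boolean function given by a nondeterministic circuit. Each universal variable occurs in at most one test, and each existential variable in at most two. Initially, $\Psi$ is the conjunction of the complexes of all constraints, and $T_i$ says that the arguments in the $i$-th part form a tuple of its code.

For $\mathcal E_1$, some of these conditions, and some that arise below, are not yet tests. Each is, however, a non-decreasing function of tests on disjoint sets of its variables, as follows.
\begin{itemize}[noitemsep]
\item A conjunction of literals is false or a conjunction of one-variable tests.
\item Consider $\sum c_xx=b$, with positive integers $c_x$ and an integer $b\le1$. For $b<0$ it is false. For $b=0$ it is the conjunction of the tests $x=0$. For $b=1$ it is the conjunction of $\sum_{c_x=1}x=1$ with the tests $x=0$ for $c_x\ge2$.
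\item The inequality $\sum_{x\in X}x\le1$ says that at least $|X|-1$ of the tests $x=0$ hold.
\end{itemize}
These functions have polynomial-size circuits. We absorb them into $\Psi$ whenever they arise, which keeps $\Psi$ non-increasing.

Let $x$ be the innermost variable. If it occurs in no test, drop it. Otherwise apply one of the following steps.
\begin{enumerate}
\item If $x$ is universal and occurs in $T_1$, replace $T_1$ by $\exists x\,T_1$.
\item If $x$ is existential and occurs only in $T_1$, replace $T_1$ by false.
\item If $x$ is existential and occurs in $T_1$ and $T_2$, replace them by the single condition $T=\exists x\,(T_1(x)\wedge T_2(1-x))$, and replace $\Psi$ by
\[
\Psi'(w,\dots)=\exists w_1\exists w_2\;\Psi(w_1,w_2,\dots)\wedge(\bar w\vee w_1\vee w_2).
\]
\end{enumerate}
Steps 1 and 2 are correct by monotonicity and (P). For Step 3, fix the other variables. If $T$ is false, then (P) gives a value of $x$ that falsifies both tests, and this is the best possible outcome. If $T$ is true, the two values of $x$ give $(T_1,T_2)=(1,0)$ and $(0,1)$. In both cases $\exists x\,\Psi(T_1,T_2,\dots)$ equals $\Psi'(T,\dots)$.

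For $\mathcal A$, the new conditions are linear systems, and the total number of equations does not grow except for constants. For $\mathcal E_1$, Step 1 produces true or an inequality $\sum_{y\in X}y\le1$. Step 3 produces false, an equation $\sum_{y\in X}y=0$, or an equation $\sum_{y\in X}y+\sum_{y\in Y}y=1$. All of these were treated above. No variable occurs in more tests than before. Each step uses the old circuit once and adds a piece whose size is polynomial in the number of variables. After the last step, the tests are constants, and the instance is true if and only if a polynomial-size circuit is satisfiable. Hence the problem is in NP.

Now let $\Gamma\subseteq\mathcal M$. The initial $\Psi$ is a matroid $K$, the direct sum of the matroids of the constraints. Throughout the algorithm there are pairwise disjoint sets $B_i$ of elements of $K$, one for each test, such that $\Psi(w)$ holds if and only if some independent set meets every $B_i$ with $w_i=1$. Initially the $B_i$ are singletons, and Step 3 replaces $B_1$ and $B_2$ by their union. At the end, we must decide whether the sets belonging to true tests have an independent transversal. This is an intersection problem for $K$ and a partition matroid, which is solvable in polynomial time~\cite{edmonds,schrijver}.
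\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Schaefer languages are in P even without bounds on appearances~\cite{schaefer,cks}. If $t=1$, every quantifier distributes over the conjunction, so the constraints can be evaluated separately.

Suppose that $s=1$ and all relations are unate. Then the matrix is monotone, in a known direction, in each universal variable. Replacing each such variable by its less favourable value gives an equivalent existential instance, so the problem is in NP. The other upper bounds are Propositions~\ref{prop:linear} and~\ref{prop:np}.

All lower bounds follow from Proposition~\ref{prop:hard}. The enforcers are supplied by Proposition~\ref{prop:three} for (i) and (ii), and by Proposition~\ref{prop:two} for (iii) and (iv).
\end{proof}

\subsection{A language that loses two levels}

Recall that $\Gamma_0=\{\neg A\}$, where $A=\{0000,1100,0011\}$. The code $A$ is bijunctive, since it is defined by $x_1=x_2$, $x_3=x_4$, and $\bar x_1\vee\bar x_3$.

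\begin{proposition}\label{prop:gamma0}
$\Qk{\Gamma_0}{2}{s,2}$ is in {\rm P} for every $s$.
\end{proposition}

\begin{proof}
We keep the matrix in the form $\bigwedge_j\neg T_j$, where each $T_j$ is a 2-CNF formula without repeated clauses, and so has polynomial size. Each existential variable occurs in at most two of the $T_j$. If it occurs in two, we maintain that both satisfy (P) for that variable. This holds initially because $A$ is a code.

If an existential variable $x$ occurs only in $T_1$, eliminate it by replacing $T_1$ with $T_1(0)\wedge T_1(1)$. This preserves the invariant. If $x$ occurs in $T_1$ and $T_2$, replace them with $T=\exists x\,(T_1(x)\wedge T_2(1-x))$. This is correct by (P), and resolution on $x$ turns $T$ into a 2-CNF formula. To check the invariant, let $y$ be an existential variable that occurs in $T$ and in another formula. Then $y$ occurred in only one of $T_1,T_2$, say $T_1$. Once all variables but $x$ and $y$ are fixed, $T_2$ allows at most one value of $x$, and then $T_1$ allows at most one value of $y$.

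When only universal variables remain, the instance is true if and only if every $T_j$ is unsatisfiable. This can be checked with a 2-SAT algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ph}]
Part (i) follows from Proposition~\ref{prop:hard} with the enforcers used for Theorem~\ref{thm:main}. In part (ii), existential enforcers are available by Proposition~\ref{prop:three} or Lemma~\ref{lem:resolvable}(i).

The relation $\neg A$ has $13$ tuples, and $0000$ and $1100$ are among its obstructions. Hence $\Gamma_0$ is not Schaefer. The projection of $A$ onto its first three coordinates is $G_0$, so $\Gamma_0$ is not tame by Lemma~\ref{lem:G}. Observation~\ref{ob:wild} and Proposition~\ref{prop:hard} give both hardness assertions for $\Gamma_0$. Finally, once the variables in the first $k$ of $k+2$ blocks have been replaced by constants, Proposition~\ref{prop:gamma0} evaluates the rest in polynomial time. Thus $\Qk{\Gamma_0}{k+2}{s,2}$ is in $\Lambda_k$.
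\end{proof}

\end{document}
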